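# The Storage Needed to Resist Deception with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Cao and Liu found the exponent of the probability that an adversary with side information deceives a biometric authentication system which stores the whole enrollment. We ask how much of the enrollment has to be stored. The enrollment is i.i.d. uniform, and every query within a given Hamming distortion of it must be accepted. When the enrollment is binary and the adversary sees it through a binary symmetric channel, we find the optimal deception exponent at every storage rate. For every alphabet size, and all memoryless side information whose MAP estimate is a symmetric noisy copy of the enrollment (erasures, for example), we find two thresholds. The first, of Wyner–Ziv type, is the rate at which the deception probability passes from nearly one to exponentially small. The second is the least rate that retains the uncompressed exponent. The binary converse is an isoperimetric inequality, sharp in the exponent, for a noisy copy of a random point of a subset of the cube.

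**Keywords:** Biometric authentication, Side information, Identification via compressed data, Binning, Isoperimetric inequality

## I. Introduction

A biometric authentication system compares a query with a record made at enrollment. Since two readings of a fingerprint never agree exactly, it must accept every query close to the enrollment. If the record is compressed, it must accept every query close to *any* enrollment that produces this record. Compression therefore enlarges the target of an adversary, who may already hold a partial or noisy copy of the feature.

Ahlswede, Yang and Zhang [2] found the trade-off between storage rate and false acceptance exponent for a query independent of the enrollment; see also [3], [4]. For a correlated query they gave bounds that do not match, as discussed in [1], [5]. Kang, Cao and Liu [1] let the adversary submit any function of its side information, and found the exact exponent for an uncompressed enrollment. Naghibi, Oechtering and Skoglund [5] treated repeated attempts, also without compression.

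A neighboring line of work is distributed hypothesis testing. Quantization followed by binning was introduced there by Shimokawa, Han and Amari [6], the least rate retaining the uncompressed exponent was studied in [7], [8], and recent converses appear in [8], [9]. In that problem the legitimate query has a known distribution and may be rejected with small probability. Here it is arbitrary within the tolerance and may never be rejected.

In this paper, we ask how much storage the exponent of [1] requires, and what remains of it at lower rates. We consider uniform enrollments and Hamming distortion. For the doubly symmetric binary source we find the whole trade-off. The answer is the same if the adversary simply submits its side information, so for this source we also settle the correlated problem of [2] in its fixed-rate form without false rejection. For all alphabets, under a symmetry condition on the side information, we find both ends of the trade-off. The main task in the converse is to construct a distribution for the legitimate query, adapted to each set of enrollments sharing a record.

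Section II gives the model and the results. Sections III and IV prove the achievability and the converse, and Section V concludes.

## II. Problem Formulation and Main Results

### A. Problem Formulation

Logarithms are natural, $h$ is the binary entropy, and $\|\cdot\|$ is total variation distance. For numbers $a,b$, $D(a\|b)$ is the binary divergence. Boldface letters are sequences of length $n$, and $d$ is the Hamming distance divided by $n$.

The enrollment $\mathbf X$ and the side information $\mathbf Y$ are i.i.d. according to $P$ on a finite set $\mathcal X\times\mathcal Y$. We write $k=|\mathcal X|\ge2$ and assume that $X$ has the uniform distribution $\omega$.

**Definition 1.** A system of rate $R$ and tolerance $\Delta$ consists of an encoder $g:\mathcal X^n\to\{1,\dots,M\}$, $M\le e^{nR}$, and sets $A_1,\dots,A_M\subseteq\mathcal X^n$ such that $\hat{\mathbf x}\in A_{g(\mathbf x)}$ whenever $d(\mathbf x,\hat{\mathbf x})\le\Delta$. Its deception probability is
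$$\max_{f:\mathcal Y^n\to\mathcal X^n}\Pr\big(f(\mathbf Y)\in A_{g(\mathbf X)}\big).\tag{1}$$
The minimum of (1) over all such systems is denoted by $P_{\rm d}(n,R)$.

Thus the adversary knows the system but not the stored value.

For $0\le q\le1-1/k$, let $T_q$ be the $k$-ary symmetric channel with error probability $q$, so that
$$\pi T_q=\rho_q\pi+(1-\rho_q)\omega,\qquad \rho_q=1-\frac{qk}{k-1}.$$
The same symbol denotes its memoryless extension. Let $p=1-\sum_y\max_xP(x,y)$.

**Definition 2.** The side information is *balanced* if some MAP estimate $\tilde X$ of $X$ from $Y$, with ties possibly broken at random, satisfies $P_{\tilde X|X}=T_p$.

Symmetric channels, erasure channels and their cascades are balanced. Throughout, the side information is balanced and $0<\Delta<p$. (For $\Delta\ge p$, the query $\tilde{\mathbf X}$ rules out any positive exponent.)

Given $Y_i$, the expectation of $e^{-\lambda\mathbf 1\{X_i\ne\hat x\}}$, $\lambda\ge0$, is largest when $\hat x$ is a MAP symbol. Hence for every $f$,
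$$\Pr\big(d(\mathbf X,f(\mathbf Y))\le\Delta\big)\le\min_{\lambda\ge0}e^{n\lambda\Delta}(1-p+pe^{-\lambda})^n=e^{-nE^*},\qquad E^*\triangleq D(\Delta\|p).\tag{2}$$
The query $\tilde{\mathbf X}$ attains this exponent. So $E^*$ is the exponent of [1, Theorem 1] for our sources, and no system exceeds it.

### B. A Wyner–Ziv Rate under a Transportation Constraint

For a distribution $\pi$ on $\mathcal X$, define its entropy gain and its displacement by
$$\gamma_q(\pi)=H(\pi T_q)-H(\pi),\qquad w_q(\pi)=\|\pi T_q-\pi\|=(1-\rho_q)\|\pi-\omega\|.\tag{3}$$
Let
$$\begin{aligned}R_0(\Delta)&\triangleq\inf\big\{I(U;X|\tilde X):\ U-X-\tilde X,\ \ \mathsf E\|P_{X|U}-P_{\tilde X|U}\|\ge\Delta\big\}\\&=\inf\big\{\mathsf E\gamma_p(\Pi):\ \mathsf Ew_p(\Pi)\ge\Delta\big\},\end{aligned}\tag{4}$$
where $U$ and the random distribution $\Pi$ take finitely many values. To pass between the two forms, put $\Pi=P_{X|U}$. Conversely, a random permutation of the alphabet gives any $\Pi$ the mean $\omega$ without changing (3). The function $R_0$ is convex and finite on $[0,p]$, hence continuous on $(0,p)$.

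Only $k-1$ one-parameter families of distributions are needed in (4). For $1\le j<k$, put $\theta_j=1-j/k$. For $0\le\delta<\theta_j$, let $\pi_{j,\delta}$ spread mass $1-\delta$ evenly on a set of $j$ symbols and mass $\delta$ evenly on the rest.

The function $\gamma_p$ is convex, being a constant minus the conditional entropy of the channel input given its output. Given $\pi\ne\omega$, average it over the permutations preserving $\{x:\pi(x)>1/k\}$. The result is some $\pi_{j,\delta}$ with the same $w_p$ and no larger $\gamma_p$.

*Remark.* The objective in (4) is that of Wyner and Ziv [10]. Transportation constraints of this kind come from [2], [3]. To our recollection, a difference $I(U;X)-I(U;Y)$ also appears in the lower bound of [2] for a correlated query, and we claim no novelty for the form of (4).

### C. Main Results

For $k=2$, let $\delta_0=\frac12(1-\Delta/p)$. For $0\le\delta\le\delta_0$, define
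$$G(\delta)=h(\delta+\Delta)-h(\delta),\tag{5}$$
$$S(\delta)=\max_{\lambda\ge0}\big\{-\lambda\Delta-(1-\delta)\log(1-p+pe^{-\lambda})-\delta\log(1-p+pe^{\lambda})\big\}.\tag{6}$$
Both functions are continuous, $S(0)=E^*$, and $S(\delta_0)=0$.

**Theorem 1.** Let $X$ be a uniform bit, let $P_{Y|X}=T_p$, and let $0<\Delta<p\le\frac12$. For every $R>0$,
$$\lim_{n\to\infty}-\frac1n\log P_{\rm d}(n,R)=E(R)\triangleq\max_{0\le\delta\le\delta_0}\min\big\{S(\delta),\,[R-G(\delta)]^+\big\}.\tag{7}$$
The same holds if the adversary is restricted to $f(\mathbf y)=\mathbf y$.

The proof shows that $E(R)=0$ up to $R=G(\delta_0)$, and that $E(R)=E^*$ from $R=h(\Delta)+E^*$ on. In between, the graph is the curve $\big(G(\delta)+S(\delta),\,S(\delta)\big)$.

**Theorem 2.** Let $X$ be uniform on $k\ge2$ symbols, let the side information be balanced, and let $0<\Delta<p$.

(a) If $R<R_0(\Delta)$, then $P_{\rm d}(n,R)\to1$. If $R>R_0(\Delta)$, then $P_{\rm d}(n,R)\to0$ exponentially.

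(b) We have $-\frac1n\log P_{\rm d}(n,R)\to E^*$ if and only if
$$R\ge R^*\triangleq\Delta\log\frac{k-1}{p}+(1-\Delta)\log\frac1{1-p}.\tag{8}$$

Note that $R^*=E^*+H_\Delta$, where $H_\Delta=h(\Delta)+\Delta\log(k-1)$. Without side information $R^*=\log k$, so any compression loses exponent. As soon as $p<1-1/k$, we have $R^*<H(X|\tilde X)<\log k$. For example, take $k=2$ and $\Delta=0.1$. In bits, $(R_0,R^*)$ is about $(0.029,\,1)$ for $p=\frac12$ and $(0.090,\,0.574)$ for $p=\frac14$.

For a nonempty $C\subseteq\mathcal X^n$, let
$$\Omega(C)=\Pr\big(d(\tilde{\mathbf X},C)\le\Delta\ \big|\ \mathbf X\in C\big).\tag{9}$$
This is the probability that a uniform point of $C$, sent through $T_p$, lands in the $\Delta$-neighborhood of $C$.

**Theorem 3.** Let $k=2$, $0<\Delta<p\le\frac12$ and $R>0$. Then
$$\min\{\Omega(C):|C|\ge2^ne^{-nR}\}=e^{-nE(R)+o(n)}.$$

For $p=\frac12$, this is the exponential form of Harper's theorem [11], where a Hamming ball is extremal. For general $p$, the sets we construct lie in unions of balls with random centers.

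## III. The Achievability

In this section, we quantize the enrollment and store a random label of the codeword, as in [6], [10]. The adversary chooses $f$ after seeing the code, so one code must work against all $f$.

Fix $1\le j<k$ and $\delta\ge0$ with $\delta+\Delta\le\theta\triangleq\theta_j$, and let $m=\lfloor n\delta\rfloor$. Let $\mathcal U$ be the family of $j$-element subsets of $\mathcal X$. For $\mathbf u\in\mathcal U^n$, put $\operatorname{out}(\mathbf u,\mathbf x)=|\{i:x_i\notin u_i\}|$, and define
$$B_0(\mathbf x)=\{\mathbf u:\operatorname{out}(\mathbf u,\mathbf x)\le m\},\qquad B_1(\mathbf x)=\{\mathbf u:\operatorname{out}(\mathbf u,\mathbf x)\le m+n\Delta\}.$$
Their densities in $\mathcal U^n$ are binomial tails that do not depend on $\mathbf x$:
$$b_0=e^{-nD(\delta\|\theta)+o(n)},\qquad b_1=e^{-nD(\delta+\Delta\|\theta)+o(n)}.\tag{10}$$
Given $(\mathbf X,\mathbf Y)$, let $\mathbf U$ be uniform on $B_0(\mathbf X)$. Define
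$$\begin{aligned}\xi(\mathbf u,\mathbf y)&=\Pr(\mathbf u\in B_0(\mathbf X)\mid\mathbf y)=b_0|\mathcal U|^n\Pr(\mathbf U=\mathbf u\mid\mathbf y),\\ \beta&=\mathsf E\max_{\hat{\mathbf x}}\Pr(\mathbf U\in B_1(\hat{\mathbf x})\mid\mathbf Y).\end{aligned}\tag{11}$$

**Lemma 1.** For all large $n$, every $M$ and every $\tau:\mathcal Y^n\to(0,\infty)$, some system with $M$ records and tolerance $\Delta$ has deception probability at most
$$10n^2\Big[\Pr\big(\xi(\mathbf U,\mathbf Y)>\tau(\mathbf Y)\big)+\mathsf E\tau(\mathbf Y)+\beta+\frac{b_1}{b_0M}\Big].\tag{12}$$

*Proof.* If $Z$ is a sum of independent variables with values in $[0,a]$, then
$$\Pr(Z>2\mathsf EZ+n^2a)\le e^{-n^2},\tag{13}$$
by Markov's inequality for $e^{Z/a}$ and the bound $e^z\le1+2z$ on $[0,1]$.

Draw $N=\lceil n^2/b_0\rceil$ independent uniform codewords $\mathbf u(1),\dots,\mathbf u(N)$, and let $J(\hat{\mathbf x})=\{i:\mathbf u(i)\in B_1(\hat{\mathbf x})\}$. Call $i$ *heavy* for $\mathbf y$ if $\xi(\mathbf u(i),\mathbf y)>\tau(\mathbf y)$, and *light* otherwise. Consider the following properties.

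1. Every $B_0(\mathbf x)$ contains a codeword.
2. Every $J(\hat{\mathbf x})$ has at most $5n^2b_1/b_0$ elements.
3. For all $(\mathbf y,\hat{\mathbf x})$, the sum of $\xi(\mathbf u(i),\mathbf y)$ over the light $i\in J(\hat{\mathbf x})$ is at most $4n^2\Pr(\mathbf U\in B_1(\hat{\mathbf x})\mid\mathbf y)+n^2\tau(\mathbf y)$.
4. The sum of $\xi(\mathbf u(i),\mathbf Y)$ over the heavy $i$, averaged over $\mathbf Y$, is at most $4n^2\Pr(\xi(\mathbf U,\mathbf Y)>\tau(\mathbf Y))$.

Properties 1–3 consist of exponentially many conditions, each failing with probability at most $e^{-n^2}$. For 2 and 3 this follows from (11), (13) and $Nb_0\le2n^2$. Property 4 holds with probability at least $\frac12$ by Markov's inequality. Fix a codebook with all four properties.

Let $\iota(\mathbf x)$ be the first index whose codeword is in $B_0(\mathbf x)$. Give the indices independent uniform labels in $\{1,\dots,M\}$, and store the label of $\iota(\mathbf x)$. Accept $\hat{\mathbf x}$ if some index in $J(\hat{\mathbf x})$ has the stored label. This system has tolerance $\Delta$, since $d(\mathbf x,\hat{\mathbf x})\le\Delta$ implies $B_0(\mathbf x)\subseteq B_1(\hat{\mathbf x})$.

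Fix $(\mathbf y,\hat{\mathbf x})$, and give $i$ the weight $\Pr(\iota(\mathbf X)=i\mid\mathbf y)\le\xi(\mathbf u(i),\mathbf y)$. The weights sum to one. Given the labels on $J(\hat{\mathbf x})$, the other indices receive one of these labels independently, each with probability at most $|J(\hat{\mathbf x})|/M$. By (13) and a union bound, there is a labeling for which, for all $(\mathbf y,\hat{\mathbf x})$, the light indices that do so have total weight at most $2|J(\hat{\mathbf x})|/M+n^2\tau(\mathbf y)$.

If $\hat{\mathbf x}=f(\mathbf Y)$ is accepted, then $\iota(\mathbf X)$ is heavy, or is a light index in $J(\hat{\mathbf x})$, or is one of the indices just counted. Adding the three bounds gives (12). ∎

**Achievability in Theorem 1.** Take $k=2$, $j=1$ and $0\le\delta\le\delta_0$, and identify $\mathcal U$ with $\{0,1\}$. Then $b_1/b_0=e^{nG(\delta)+o(n)}$.

We have $\mathbf U\oplus\mathbf Y=\mathbf W\oplus\mathbf Z$, where $\mathbf W$ is uniform on the ball of radius $m$, $\mathbf Z$ is i.i.d. Bernoulli$(p)$, and $\mathbf W,\mathbf Z,\mathbf Y$ are independent. Write $|\cdot|$ for Hamming weight. Since $p\le\frac12$, the function $\xi(\mathbf u,\mathbf y)=\Pr(|\mathbf u\oplus\mathbf y\oplus\mathbf Z|\le m)$ is nonincreasing in $|\mathbf u\oplus\mathbf y|$. So $\hat{\mathbf x}=\mathbf y$ attains the maximum in (11), and
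$$\beta=\Pr(|\mathbf W\oplus\mathbf Z|\le m+n\Delta).$$
Outside $B_1(\mathbf y)$, the function $\xi(\cdot,\mathbf y)$ is at most its average over $B_1(\mathbf y)$, which is $\beta b_0/b_1\le\beta$. With $\tau\equiv\beta$, each of the first three terms in (12) is therefore at most $\beta$.

Let $\lambda$ attain (6), and put $c_0=1-p+pe^{-\lambda}$ and $c_1=p+(1-p)e^{-\lambda}$. The objective in (6) has derivative $p(1-2\delta)-\Delta\ge0$ at zero, so $\lambda$ is a stationary point:
$$(1-\delta)\frac{pe^{-\lambda}}{c_0}-\delta\frac{p}{c_1}=\Delta>0.$$
In particular $\delta c_0\le(1-\delta)c_1$. Also $\binom n{i-1}/\binom ni\le\delta/(1-\delta)$ for $1\le i\le m$. Hence the last term is the largest in the Chernoff bound
$$\beta\le e^{\lambda(m+n\Delta)}\sum_{i=0}^m\frac{\binom ni}{\binom nm}c_0^{\,n-i}c_1^{\,i}\le(m+1)e^{\lambda(m+n\Delta)}c_0^{\,n-m}c_1^{\,m}=e^{-nS(\delta)+o(n)}.\tag{14}$$
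With $M=\lfloor e^{nR}/2\rfloor$, the bounds (12) and (14) give the exponent $\min\{S(\delta),[R-G(\delta)]^+\}$. Maximizing over $\delta$ gives $E(R)$.

**Achievability in Theorem 3.** Call the sets $g^{-1}(l)$ *cells*. In the system just constructed, the cells of size at least $2^n/(2M)\ge2^ne^{-nR}$ have total probability at least $\frac12$. The $\Delta$-neighborhood of each cell lies in its acceptance set. So one of these cells has $\Omega(C)\le e^{-nE(R)+o(n)}$.

**Achievability in Theorem 2(b).** Take $j=1$ and $\delta=0$, so that $\mathbf U=\mathbf X$, and let $\tau(\mathbf y)=\max_{\mathbf x}\Pr(\mathbf x\mid\mathbf y)$. The first term in (12) vanishes, and $\mathsf E\tau(\mathbf Y)\le\beta\le e^{-nE^*}$ by (2). Since $b_1/b_0=e^{nH_\Delta+o(n)}$, every rate $R\ge E^*+H_\Delta$ attains $E^*$.

**Achievability in Theorem 2(a).** First consider a single $\pi=\pi_{j,\delta}$, and let $w=w_p(\pi)$. Then $\pi T_p$ has the same form with $\delta+w$ in place of $\delta$, so
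$$\gamma_p(\pi)=D(\delta\|\theta)-D(\delta+w\|\theta).$$
We claim that at rate $\gamma_p(\pi)$ and any tolerance $\Delta'\in(0,w)$, all four terms in (12) can be made exponentially small. For the last term this follows from (10).

Let $Q$ be the distribution of $(U,X,Y)$ in which $U$ is uniform on $\mathcal U$, $X$ has distribution $\pi_{j,\delta}$ with $U$ as its $j$-element set, and $Y$ is drawn from $P_{Y|X}$. Then $Q_{XY}=P$. The probability $Q^n(\mathbf u,\mathbf x)$ is a nonincreasing function of $\operatorname{out}(\mathbf u,\mathbf x)$, and $Q^n(\operatorname{out}=m)=e^{-o(n)}$. The pair $(\mathbf U,\mathbf X)$ is uniform on $\{\operatorname{out}\le m\}$. Hence the distribution of $(\mathbf U,\mathbf X,\mathbf Y)$ is pointwise at most $e^{o(n)}Q^n$, and
$$\xi(\mathbf u,\mathbf y)\le e^{-nI_Q(U;X)+o(n)}\prod_i\frac{Q(u_i|y_i)}{Q(u_i)}.$$
Under $Q^n$, the normalized logarithm of the right side concentrates exponentially around $-I_Q(U;X|Y)$. This number is negative. Otherwise, since the distributions $Q_{U|X=x}$ are distinct, $X$ would be a function of $Y$, contrary to $p>0$. The choice $\tau\equiv e^{-nI_Q(U;X|Y)/2}$ thus handles the first two terms.

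For the third term, $Q(\hat x\in U\mid X=x)$ equals $1-\delta$ if $\hat x=x$, and equals the smaller number $(j-1+\delta)/(k-1)$ otherwise. So MAP symbols maximize $Q(\hat x\in U\mid y)$, and $Q(\tilde X\notin U)=\delta+w$. The argument for (2) now gives $\beta\le e^{-nD(\delta+\Delta'\|\delta+w)+o(n)}$. This proves the claim.

Now let $R>R_0(\Delta)$. By Section II-B there are finitely many distributions $\pi_s$ of the above form, positive weights $\alpha_s$ of sum at most one, and $\kappa<1$ such that
$$\sum_s\alpha_s\gamma_p(\pi_s)<R,\qquad\kappa\sum_s\alpha_sw_p(\pi_s)>\Delta.$$
On disjoint blocks of lengths $\lfloor n\alpha_s\rfloor$, use the systems of the claim with tolerances $\kappa w_p(\pi_s)$. Accept a query if *at least one* block accepts it.

For large $n$, a query within distortion $\Delta$ meets the tolerance of some block, so it is accepted. The side information outside a block is independent of that block. The deception probability is therefore at most the sum of those of the blocks, which is exponentially small. This completes the achievability proofs.

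## IV. The Converse

In this section, the adversary always submits $\tilde{\mathbf X}$. A randomized query does no better than the best $f$, and in Theorem 1 we take $\tilde{\mathbf X}=\mathbf Y$. In a system of rate $R$, the cells with
$$|C|\ge\tfrac12k^ne^{-nR}\tag{15}$$
have total probability at least $\frac12$. Hence $P_{\rm d}(n,R)$ is at least half the minimum of $\Omega(C)$ subject to (15).

We bound this minimum in four steps. Fix a set $C$ satisfying (15) and a number $q^*\in[\Delta,p]$. All $o(1)$ terms are uniform in $C$.

**Step 1 Noise selection:** We choose a large part of $C$ and a noise level that keeps this part near $C$.

For $\mathbf x\in C$, let $\phi_{\mathbf x}(q)=\mathsf E\,d(\mathbf X',C)$, where $\mathbf X'\sim T_q(\cdot|\mathbf x)$. Then $\phi_{\mathbf x}(0)=0$, and coupling the channels letter by letter gives $|\phi_{\mathbf x}(q)-\phi_{\mathbf x}(q')|\le|q-q'|$.

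McDiarmid's inequality [12] states that a function of $n$ independent variables, which changes by at most $1/n$ with each of them, exceeds its mean by $\epsilon$ with probability at most $e^{-2n\epsilon^2}$. With $\epsilon_n=\sqrt{(\log n)/n}$, it gives
$$\phi_{\mathbf x}(q)\le\Delta-\epsilon_n\quad\Longrightarrow\quad\Pr\big(d(\mathbf X',C)\le\Delta\big)\ge1-n^{-2}.\tag{16}$$

To each $\mathbf x\in C$ assign the largest $q\in\{iq^*/n:0\le i\le n\}$ with $\phi_{\mathbf x}(q)\le\Delta-\epsilon_n$. Some value $q$ is assigned to a set $C'$ of at least $|C|/(n+1)$ points. Fix this $q$, and put $\Delta_n=\Delta-\epsilon_n-1/n$. By maximality,
$$q=q^*\qquad\text{or}\qquad\phi_{\mathbf x}(q)\ge\Delta_n\ \text{ for all }\mathbf x\in C'.\tag{17}$$

**Step 2 Interpolation:** We add the noise one coordinate at a time, so that a single random distribution controls entropy, distortion and divergence.

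Part (a) below is the usual telescoping identity (see, e.g., [8]). Part (b) is a coordinatewise coupling in the spirit of Marton [13]. A bound like (c) underlies the hypothesis testing converse in [9, Theorem 5], which Wu and Watanabe credit to an independent work and reprove.

**Lemma 2.** For every distribution $\mu$ on $\mathcal X^n$ and $0\le q\le p$, there is a finitely valued random distribution $\Pi$ on $\mathcal X$ such that:

(a) $H(\mu T_q)-H(\mu)=n\,\mathsf E\gamma_q(\Pi)$;

(b) $\mu$ and $\mu T_q$ have a coupling with expected distortion $\mathsf Ew_q(\Pi)$;

(c) $D(\mu T_q\|\mu T_p)\le n\,\mathsf ED(K_\Pi\|T_p\,|\,\Pi)$ for every family of channels $K_\pi$ with $\pi K_\pi=\pi T_q$.

*Proof.* Let $\mu_i$ be obtained from $\mu$ by applying $T_q$ to the first $i$ coordinates. Under $\mu_{i-1}$, let $\Pi_i$ be the conditional distribution of coordinate $i$ given all the others. Let $\Pi$ be $\Pi_i$ for a uniformly random $i$.

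Passing from $\mu_{i-1}$ to $\mu_i$ preserves the distribution of the other coordinates and replaces $\Pi_i$ by $\Pi_iT_q$. So $H(\mu_i)-H(\mu_{i-1})=\mathsf E\gamma_q(\Pi_i)$, which gives (a).

Now start from a sequence with distribution $\mu$. For $i=1,\dots,n$, compute $\Pi_i$ from the current values of the other coordinates, and send coordinate $i$ through $K_{\Pi_i}$. Since $\Pi_iK_{\Pi_i}=\Pi_iT_q$, induction shows that the sequence has distribution $\mu_i$ after step $i$. Taking each $K_\pi$ from a maximal coupling of $\pi$ and $\pi T_q$ gives (b).

For any family $K_\pi$, the initial and final sequences have joint distribution $\mu(\mathbf x)\prod_iK_{\Pi_i}(x_i'|x_i)$, where $\Pi_i$ depends on $x'_1,\dots,x'_{i-1},x_{i+1},\dots,x_n$. Its divergence from $\mu(\mathbf x)\prod_iT_p(x'_i|x_i)$ is $\sum_i\mathsf ED(K_{\Pi_i}\|T_p|\Pi_i)$. Data processing gives (c). ∎

**Step 3 Change of measure:** We pass from the noise level $q$ to the true level $p$. This needs a second bound on the divergence, which is useful when the entropy gain is large.

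**Lemma 3.** For every $\mu$ and $0\le q\le p$, we have $D(\mu T_q\|\mu T_p)\le n\log k-H(\mu T_q)$.

*Proof.* If $\rho_p=0$, equality holds. Otherwise choose $s$ with $\rho_s^2=\rho_p/\rho_q$. Then $T=T_s$ satisfies $T_p=T_qT^2$ and is self-adjoint in $L^2(\omega^n)$. Let $\psi$ be the density of $\mu T_q$ with respect to $\omega^n$. Since $\rho_q\rho_s<1$, we have $T\psi>0$. The right side of the lemma minus the left side equals
$$\langle\psi,\log T^2\psi\rangle\ge\langle\psi,T\log T\psi\rangle=\langle T\psi,\log T\psi\rangle\ge0,$$
where the first inequality is Jensen's, and the last holds because its left side is a divergence. ∎

Let $\mu$ be uniform on $C'$, let $\Pi$ be given by Lemma 2, and let $\Gamma=\{\mathbf x:d(\mathbf x,C)\le\Delta\}$. By (16), $\mu T_q(\Gamma)\ge1-n^{-2}$. Data processing then gives
$$D(\mu T_q\|\mu T_p)\ge-(1-n^{-2})\log\mu T_p(\Gamma)-\log2.$$
The left side is at most $n\log k$ by Lemma 3, and $\Omega(C)\ge\mu T_p(\Gamma)/(n+1)$. Therefore
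$$-\frac1n\log\Omega(C)\le\min\big\{\mathsf ED(K_\Pi\|T_p|\Pi),\ R-\mathsf E\gamma_q(\Pi)\big\}+o(1),\tag{18}$$
where the first bound follows from Lemma 2(c), and the second from Lemma 3, Lemma 2(a) and (15). Since $\mu$ is supported on $C$, Lemma 2(b) turns (17) into
$$q=q^*\qquad\text{or}\qquad\mathsf Ew_q(\Pi)\ge\Delta_n.\tag{19}$$

**Step 4 Evaluation:** We now derive the converse of each theorem.

*Theorem 2(a).* Only (16) and Lemma 2 are needed. For any cell $C$, of any size, let $C''$ be the set of $\mathbf x\in C$ with $\phi_{\mathbf x}(p)>\Delta-\epsilon_n$. If $C''$ is nonempty, apply Lemma 2 with $q=p$ to its uniform distribution. Part (b) gives $\mathsf Ew_p(\Pi)\ge\Delta-\epsilon_n$. Part (a) and (4) then give
$$n\log k-\log|C''|\ge nR_0(\Delta-\epsilon_n).$$
So the sets $C''$ of all the cells have total probability at most $e^{n(R-R_0(\Delta-\epsilon_n))}$, which vanishes if $R<R_0(\Delta)$. For every other enrollment, (16) shows that $\tilde{\mathbf X}$ is accepted with probability at least $1-n^{-2}$.

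*Theorem 2(b).* Let $R<R^*$ and $0<\eta<R^*-R$. For $q>0$ we have $w_q(\pi)\le q$, with equality only at point masses. Thus, as $\zeta\downarrow0$, the conditions
$$q\le\Delta+\zeta,\qquad\mathsf Ew_q(\Pi)\ge\Delta-\zeta$$
force $q$ to approach $\Delta$, and $\Pi$ to approach the set of point masses in probability. The function $\gamma_q(\pi)$ is jointly continuous and equals $H_\Delta$ when $q=\Delta$ and $\pi$ is a point mass. So for some $\zeta\in(0,p-\Delta)$, these conditions imply $\mathsf E\gamma_q(\Pi)\ge H_\Delta-\eta$.

Take $q^*=\Delta+\zeta$ and $K_\pi=T_q$. The two cases of (19), inserted in (18), give
$$-\frac1n\log\Omega(C)\le\max\{D(\Delta+\zeta\|p),\ R-H_\Delta+\eta\}+o(1).$$
Both entries are strictly below $E^*$, as required.

*Theorems 1 and 3.* Let $k=2$. Describe $\pi$ by its bias $v=2\|\pi-\omega\|\in[0,1]$, and write $\rho=1-2q$. Then $w_q=qv$ and
$$\gamma_q(v)=h\Big(\frac{1-\rho v}2\Big)-h\Big(\frac{1-v}2\Big),\qquad\gamma_q'(0)=0,\qquad\gamma_q''(v)=\frac{1-\rho^2}{(1-v^2)(1-\rho^2v^2)}.\tag{20}$$
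For $q>0$, $\gamma_q$ is thus convex and strictly increasing. The next lemma links the two bounds in (18). For $p=\frac12$, its concavity assertion is equivalent to Mrs. Gerber's lemma [14].

**Lemma 4.** Let $0<q<p\le\frac12$. There are channels $K_\pi$ with $\pi K_\pi=\pi T_q$ such that $\sigma(v)=D(K_\pi\|T_p|\pi)$ is a nondecreasing concave function of $\gamma_q(v)$. Moreover, $\sigma(1-2\delta)\le S(\delta)$ if $q(1-2\delta)=\Delta$.

*Proof.* Identify $\mathcal X$ with $\{\pm1\}$ so that $\pi$ has mean $v$. Put $r=1-2p$ and $t=(\rho-r)/(1-\rho r)\in(0,1)$. Then
$$1-r^2=(1-\rho r)(1+rt),\qquad\rho(1+rt)=t+r.$$
For $0\le\ell\le t$, consider the channel
$$K(x'|x)=T_p(x'|x)\,\frac{1+\ell x'}{1+r\ell x}.$$
On an input $X\sim\pi$, its output $X'$ has mean $[\ell(1-r^2)+vr(1-\ell^2)]/(1-r^2\ell^2)$. This equals $\rho v$ exactly when
$$v=\frac{(1+rt)\ell}{t+r\ell^2}.\tag{21}$$
Here $dv/d\ell=(1+rt)(t-r\ell^2)/(t+r\ell^2)^2>0$, and (21) maps $[0,t]$ onto $[0,1]$. This defines $K_\pi$ for every $\pi$, with
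$$\sigma(v)=\mathsf E\log(1+\ell X')-\mathsf E\log(1+r\ell X)=v\,a(\ell)-c(\ell),\tag{22}$$
where
$$a(\ell)=\rho\operatorname{artanh}\ell-\operatorname{artanh}(r\ell),\qquad c(\ell)=\frac12\log\frac{1-r^2\ell^2}{1-\ell^2}.$$

If $v=1-2\delta$ and $qv=\Delta$, then $\Pr(X=-1)=\delta$ and $\Pr(X'=-1)=\delta+\Delta$. In that case (22) equals the objective in (6) at $e^\lambda=(1+\ell)/(1-\ell)$, which proves the last assertion.

For the concavity, differentiation gives
$$a'(\ell)=\frac{(1-\rho r)(t+r\ell^2)}{(1-\ell^2)(1-r^2\ell^2)},\qquad c'(\ell)=v\,a'(\ell).$$
Hence $\sigma'(v)=a(\ell)\ge0$, $\sigma'(0)=0$, and $\sigma''(v)=a'(\ell)/(dv/d\ell)$. From (21),
$$1-v^2=\frac{(t^2-\ell^2)(1-r^2\ell^2)}{(t+r\ell^2)^2},\qquad1-\rho^2v^2=\frac{(1-\ell^2)(t^2-r^2\ell^2)}{(t+r\ell^2)^2}.$$
Substitute these in (20), and write $z=\ell^2\in[0,t^2)$. Up to a positive constant factor,
$$\frac{\sigma''(v)}{\gamma_q''(v)}\ \propto\ \frac{(t^2-z)(t^2-r^2z)}{t^2-r^2z^2}.$$
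The logarithmic derivative of the right side is
$$-\frac1{t^2-z}-\frac{r^2}{t^2-r^2z}+\frac{2r^2z}{t^2-r^2z^2}\le\frac{-1-r^2+2r^2z}{t^2-r^2z^2}<0,$$
where we used $r^2z^2\le r^2z\le z<t^2<1$. So $\sigma''/\gamma_q''$ decreases in $v$.

Both first derivatives vanish at zero. Hence $\sigma'(v)/\gamma_q'(v)$ is the average of $\sigma''/\gamma_q''$ over $[0,v]$ with weight $\gamma_q''$, and it too decreases. This ratio is the nonnegative slope of $\sigma$ as a function of $\gamma_q$. The endpoint $v=1$ follows by continuity. ∎

Fix $\delta\in[0,\delta_0]$ and take $q^*=\Delta/(1-2\delta)\in[\Delta,p]$, so that $\gamma_{q^*}(1-2\delta)=G(\delta)$. Let $V$ be the bias of $\Pi$ and $\bar v=\mathsf EV$. There are three cases.

1. Suppose $q<q^*$. By (19), $q\bar v\ge\Delta_n$, and so $(1-\bar v)/2\le\delta+o(1)$. Then
$$\mathsf E\gamma_q(V)\ge\gamma_q(\bar v)\ge h\Big(\frac{1-\bar v}2+\Delta_n\Big)-h\Big(\frac{1-\bar v}2\Big)\ge G(\delta)-o(1),$$
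by the convexity of $\gamma_q$, the monotonicity of $h$ on $[0,\frac12]$ and the concavity of $h$, in this order. The second bound in (18) is at most $R-G(\delta)+o(1)$.

2. Suppose $q=q^*$ and $\mathsf E\gamma_q(V)\ge G(\delta)$. The second bound in (18) is again at most $R-G(\delta)$.

3. Suppose $q=q^*$ and $\mathsf E\gamma_q(V)<G(\delta)=\gamma_q(1-2\delta)$. If $q<p$, Lemma 4 and Jensen's inequality give $\mathsf E\sigma(V)\le\sigma(1-2\delta)\le S(\delta)$. If $q=p$, the choice $K_\pi=T_p$ has zero divergence. Either way, the first bound in (18) is at most $S(\delta)$.

Thus, for every $\delta\in[0,\delta_0]$ and every $C$ satisfying (15),
$$-\frac1n\log\Omega(C)\le\max\{S(\delta),\ R-G(\delta)\}+o(1).\tag{23}$$
It remains to choose $\delta$.

- If $R\le G(\delta_0)$, take $\delta=\delta_0$. The bound (23) is then $o(1)$.
- If $G(\delta_0)<R<G(0)+S(0)$, continuity gives a $\delta$ with $S(\delta)=R-G(\delta)$. This common value is at most $E(R)$ by (7).
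- If $R\ge G(0)+S(0)$, use $\Omega(C)\ge\Pr(d(\mathbf X,\tilde{\mathbf X})\le\Delta)=e^{-nE^*-o(n)}$. Taking $\delta=0$ in (7) shows that $E^*\le E(R)$.

In all cases $\Omega(C)\ge e^{-nE(R)-o(n)}$, which completes the proofs of Theorems 1 and 3.

## V. Conclusion

For uniform enrollments, Hamming distortion and balanced side information, we determined the storage rate at which deception becomes exponentially unlikely, and the rate at which the exponent of Kang, Cao and Liu is fully recovered. For the doubly symmetric binary source we determined the exponent at all rates, through an isoperimetric inequality for noisy copies. The exponent between the two thresholds is not determined here for larger alphabets or for other side information, including erasures. Nonuniform enrollments and unbalanced side information are also left open.
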